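# Accelerated Output-Sensitive ADMM via a Data Exchange Server

Claude

*Autonomous unpublished manuscript*

***Abstract*—When a few objectives change in a large network, the optimal solution may move appreciably at only a few agents. This paper shows that the cost of recomputing it can be made proportional to that movement without losing the accelerated convergence rate. We consider convex problems with local consensus constraints, in which one group of agents has strongly convex objectives and the other has smooth ones, with condition number $\kappa$. The agents communicate through a computation-free server, with known bounds on delays. Suppose that the optimal variables and multipliers differ from their starting values at $k$ agents. Once the initial messages are in place, our deterministic asynchronous ADMM reduces an a priori error bound by a factor $\varepsilon$ with $O(k\sqrt\kappa\,(\log(1/\varepsilon)+\log^2(2\kappa)))$ local solves. This holds on every network, and neither $k$ nor the affected agents need be known. A refined bound covers unequal condition numbers and charges small movements fractionally. At high accuracy the bound is optimal up to a universal constant among deterministic oracle methods in high dimension, even those that are told which agents are affected.**

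## I. Introduction

Networked optimisation problems are often solved repeatedly. A demand is revised or a constraint is tightened, and the agents resume from their previous solution. For well-posed problems with condition number $\kappa$, the alternating direction method of multipliers (ADMM) [2], [3] then needs $O(\sqrt\kappa\log(1/\varepsilon))$ rounds [4], but every agent works in every round. Skipping agents whose inputs are unchanged need not help: transients spread by one edge per round, and can reach exponentially many agents whose optimal values have not moved.

The data exchange server of Pan and Cannon [1] suggests a remedy. In their protocol, the last message of a silent agent stays in force, and the multipliers continue to accumulate over the server's clock cycles. They use this mechanism to tolerate delays. It also allows an agent to remain silent on purpose while evidence accumulates that it has to move. We ask whether agents that time their own updates in this way can match a coordinator that knows in advance which agents are affected.

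### A. Related Work

The algorithm of [1] has an ergodic $O(1/K)$ rate under strong convexity and delay-dependent limits on the penalty. There, as in [3], [5], [6], every agent keeps updating. The multi-timescale method of [7] allows different update rates, which are fixed in advance. Event-triggered methods [8], [9] suppress messages, but their convergence guarantees do not bound the total work by the size of the change in the solution. Accelerated coordinate descent [10] depends on a sum of square roots of coordinate condition numbers, taken over all coordinates. Sensitivity bounds [11] justify re-solving on a ball around a perturbation, whose volume can be exponential in its radius.

The closest results concern $\ell_1$-regularised PageRank. Proximal gradient descent solves it with work proportional, up to logarithms, to $\kappa$ times the volume of the optimal support [12]. Fountoulakis and Yang [13] asked whether locality is compatible with a $\sqrt\kappa$ dependence. The method of [14] achieves this dependence at the price of an extra factor of the support size, and standard FISTA can lose locality [15]. Accelerated local algorithms have recently been obtained in [16]; see also [17]. These local algorithms use a quadratic objective with M-matrix or Laplacian structure. To our knowledge, no bound that is linear in the support size and nearly linear in $\sqrt\kappa$ is available for general convex couplings.

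Several of our ingredients are established. We use the edge-based relaxed ADMM of [3], dual averaging [18], a mirror map that is exponential over part of its range, as in [19], and a local-norm analysis, as in [20]. Locality through the suppression of small exponential weights appears in the flow algorithm of [21]. Geometrically decreasing thresholds are used in adaptive wavelet methods [22] and homotopy methods [23]. Our lower bound is a weighted direct sum of the chain construction of [24]–[26].

### B. Contribution

1) We propose an asynchronous ADMM in which each agent sets its own update rate from its accumulated residual. Under a growth condition and bounded delays, its work is bounded by a sum over the agents that have to move (Theorem 1). Each is charged the square root of its own condition number, times the number of bits by which it moves, plus a one-off term quadratic in the logarithm of the largest condition number.

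2) The leading term is optimal, up to a universal constant, for deterministic oracle methods in high dimension at high accuracy (Theorem 2).

3) For separable strongly convex terms coupled by arbitrary smooth convex terms, we find a sparse minimiser with work $\sqrt\kappa$ times the volume of its support, up to logarithmic factors and given local proximal access (Theorem 3). No quadratic or sign structure is required.

Section II states the problem and Section III gives the algorithm and the main theorem. Section IV contains the lower bound and the application, and Section V concludes. Proofs are in the Appendix.

### C. Notation

The Euclidean norm is $|\cdot|$, and $t_+=\max\{t,0\}$. We write $e\ni a$ when edge $e$ is incident to agent $a$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the weighted inner product defined below. The letter $C$ denotes a universal constant.

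## II. Problem Statement

### A. Optimisation with Local Consensus

Let $(\mathcal A,E)$ be a finite undirected graph of agents. Each edge $e$ carries a vector variable, of which each endpoint $a$ holds a copy $x_{a,e}$. With $x_a=(x_{a,e})_{e\ni a}$, the problem is

$$
\mathcal P:\quad \min_x\ \sum_{a\in\mathcal A}\phi_a(x_a)\quad\text{subject to}\quad \Pi x=x, \tag{1}
$$

where $\Pi$ exchanges the two copies on every edge. The problem in [1] is the bipartite case $\mathcal A=U\cup V$. There $\phi_a$ collects the local costs and constraints, minimised over the private variables.

Given penalties $\Theta_e\succ0$, put $\langle x,x'\rangle=\sum_a\sum_{e\ni a}x_{a,e}^{\mathsf T}\Theta_e x'_{a,e}$, and use the same notation for sub-vectors. Then $\Pi$ is an isometry. Gradients and subgradients refer to this inner product unless stated otherwise.

**Assumption 1.** *Each $\phi_a$ is closed, proper and convex. There is a saddle point $(x^*,y^*)$, that is, $y_a^*\in\partial\phi_a(x_a^*)$, $\Pi x^*=x^*$ and $\Pi y^*=-y^*$.*

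Up to sign, $\Theta_e y^*_{a,e}$ is the multiplier of edge $e$. We write $v^*=x^*+y^*$.

### B. ADMM Formulation

A *local solve* with input $v_a$ computes

$$
x_a(v_a)=\arg\min_{x_a}\Big\{\phi_a(x_a)+\tfrac12\|x_a-v_a\|^2\Big\}
$$

and produces the message $b_a(v_a)=2x_a(v_a)-v_a$. The map $x_a(\cdot)$ is nonexpansive, and $x_a(v_a^*)=x_a^*$. The residual is

$$
R(v)=v-\Pi b(v).
$$

Its block $R_a(v)$ depends only on $v_a$ and on the messages addressed to $a$. Synchronous relaxed ADMM is the iteration $v\leftarrow v-\gamma R(v)$ with $0<\gamma<1$ [3].

With $x=x(v)$ and $y=v-x$, we have (Appendix, Part 0)

$$
Q(v):=\langle R(v),v-v^*\rangle=\tfrac12\|R(v)\|^2+2\langle x-x^*,y-y^*\rangle\ \ge\ \tfrac12\|R(v)\|^2. \tag{2}
$$

**Assumption 2.** *There are known constants $\chi_a\ge1$ such that $\sum_a\|v_a-v_a^*\|^2/\chi_a\le Q(v)$ for all $v$.*

**Lemma 1.** *Let the graph be bipartite, let Assumption 1 hold, and let $L_e\ge\mu_e>0$. Suppose that:*

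(a) *for $i\in U$, the function $\phi_i-\frac12\sum_{e\ni i}\mu_e|x_{i,e}|^2$ is convex;*

(b) *for $j\in V$, the function $\phi_j$ is finite and $\frac12\sum_{e\ni j}L_e|x_{j,e}|^2-\phi_j$ is convex.*

*If $\Theta_e=\sqrt{\mu_eL_e}\,I$, then Assumption 2 holds with $\chi_a=2\sqrt{\kappa_a}$, where $\kappa_a=\max_{e\ni a}L_e/\mu_e$.*

The agents in $U$ may have constraints and nonsmooth costs. The algorithm below does not require the graph to be bipartite.

### C. Work and Displacement

We start from inputs $p^0$ whose messages $b(p^0)$ have already been delivered. The *displacement* of agent $a$ is

$$
r_a=\|v_a^*-p_a^0\|.
$$

A solve by agent $a$ has a known cost $c_a\ge1$, and the *work* is the total cost of all further solves. Taking $c_a=1$ counts solves. Taking $c_a$ to be the degree of $a$ counts the message blocks sent along edges. Accuracy is measured by

$$
\mathcal E(x)=\sum_a\|x_a-x_a^*\|^2/\chi_a.
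$$

**Remark 1.** *In re-optimisation, $p^0$ is the previous $v^*$. The initial messages then require one solve by each agent whose objective changed. An agent has $r_a=0$ if its optimal consensus variables and multipliers are unchanged. A cold start requires at most one initial solve per agent.*

## III. Network Model and Proposed Algorithm

In every clock cycle $k$, each agent has a *standing input* $v_a^k$. Its message $b_a(v_a^k)$ remains in force until the server records a replacement. An agent is *called* at cycle $k$ if it decides, from the records of the cycles before $k$, to perform a new solve.

**Assumption 3.** *There are known integers $\tau_a\ge1$ such that the reply to a call of $a$ at cycle $k$ takes effect in one of the cycles $k,\dots,k+\tau_a-1$. Subject to this, delays are arbitrary.*

The algorithm runs in stages $s=0,1,\dots$ of $K$ cycles each, with thresholds $\sigma_s=2^{-s}\sigma_0$. Its parameters are

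$$
\gamma=\frac1{100},\quad K=\Big\lceil8000\max_a\tau_a\chi_a\Big\rceil,\quad T_a=\Big\lfloor\frac K{8000\chi_a}\Big\rfloor,\quad n_a=\frac K{T_a},\quad\Lambda_a=2+\ln n_a.
$$

Thus $T_a\ge\tau_a$ and $8000\chi_a\le n_a\le16000\chi_a$.

In each stage an agent is either *active* or *dormant*, and this determines its gain function $\eta_a$ on $[0,\infty)$:

$$
\begin{aligned}
\text{active:}\quad&h_a=0,&&\delta_a=\infty,&&\eta_a(t)=1/T_a;\\
\text{dormant:}\quad&h_a=\sigma_sK\sqrt{c_a},&&\delta_a=h_a/\Lambda_a,&&\eta_a(t)=\min\Big\{\frac1{T_a},\ \frac{\exp(t/\delta_a-2)}K\Big\}.
\end{aligned}
$$

The associated potential and its gradient are

$$
\Psi_a(u)=\int_0^{\|u\|}(\|u\|-t)\,\eta_a(t)\,dt,\qquad
\nabla\Psi_a(u)=\frac u{\|u\|}\int_0^{\|u\|}\eta_a(t)\,dt,
$$

with $\nabla\Psi_a(0)=0$.

---

**Algorithm 1** Output-Sensitive ADMM – (1/2) Data Exchange Server

**Repeat** for $s=0,1,\dots$:

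1. In cycles $k=0,\dots,K-1$, record each arriving message. Forward its blocks to the respective neighbours, and report the cycle index to them and to the sender.
2. Pause for $2\max_a\tau_a$ cycles. Discard late replies from this stage and forward the starting messages of the next.

---

**Algorithm 2** Output-Sensitive ADMM – (2/2) Agent $a$

**Initialise:** dormant, with centre $p_a=p_a^0$.

**Repeat** for $s=0,1,\dots$:

1. Begin with standing input $v_a^0=p_a$, with $u_a^0=0$ and with $\hat k=0$.
2. Accumulate the residual: $u_a^{k+1}=u_a^k-\gamma R_a(v^k)$.
3. Become *due* at the first $d>\hat k$ for which
$$
\|u_a^d-u_a^{\hat k}\|\ge\delta_a\qquad\text{or}\qquad(d-\hat k)\,\eta_a(\|u_a^{\hat k}\|)\ge1. \tag{3}
$$
4. If $k=\max\{d,\hat k+T_a\}$ is less than $K$, be called at $k$. Solve with input $p_a+\nabla\Psi_a(u_a^k)$, send the message, set $\hat k\leftarrow k$, and continue with Steps 2–4.
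5. At the end of the stage, let $\bar v_a=\frac1K\sum_{k<K}v_a^k$. If dormant and
$$
\|\bar v_a-p_a^0\|>\beta_a^s:=\sigma_sn_a\sqrt{c_a},
$$
become active permanently.
6. If active, set $p_a\leftarrow\bar v_a$. If called during this stage, solve with input $p_a$ and send the message.

**Output** after any stage: $\hat x_a=x_a(p_a)$.

---

An active agent solves every $T_a$ cycles, which is $O(\chi_a)$ times per stage. A dormant agent does not solve at all while its accumulated residual stays below $\delta_a$. Beyond that level, its gain and its update rate grow exponentially together. Many agents can therefore make small, infrequent adjustments, while only a few reach the full rate.

**Remark 2.** *Steps 2 and 3 need no computation in every cycle. Between messages, $u_a^k$ is affine in $k$, so $\|u_a^k-u_a^{\hat k}\|^2$ is quadratic in $k$. An incoming block changes only its own contribution to the coefficients. The agent can thus calculate its due time, leave it with the server as a wake-up request, and sleep. The server never operates on the contents of a message.*

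To state the result, let $w_a=c_a\chi_a$ and $\rho_a(\sigma)=r_a/(\sigma\chi_a\sqrt{c_a})$, and define

$$
N(\sigma)=\sum_aw_a\min\{1,\rho_a(\sigma)\},\qquad B(\sigma)=\sum_aw_a\log_2\big(1+\rho_a(\sigma)\big).
$$

Here $N$ is a weighted count of the agents that move at resolution $\sigma$, with smaller movements counted fractionally. The quantity $B$ counts the bits by which they move. An agent with $r_a=0$ contributes to neither.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\sigma_0>0$ satisfy $\rho_a(\sigma_0)\le1$ for all $a$. For every $J\ge1$ and all admissible delays, after $J$ stages of Algorithms 1 and 2:*

1) *the output satisfies $\mathcal E(\hat x)\le C\sigma_J^2N(\sigma_J)$;*

2) *the work is at most $C\big(B(\sigma_J)+N(\sigma_J)\ln^2(2\max_a\chi_a)\big)$;*

3) *at most $CJ\max_a\tau_a\chi_a$ clock cycles have elapsed.*

Since $\rho_a(\sigma_J)\le2^J$, the following is immediate.

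**Corollary 1.** *Suppose also that Lemma 1 supplies the $\chi_a$. Let $S=\{a:r_a>0\}$, $w(S)=\sum_{a\in S}c_a\sqrt{\kappa_a}$ and $\kappa=\max_a\kappa_a$. Then*

$$
\mathcal E(\hat x)\le C\,4^{-J}\sigma_0^2\,w(S),\qquad \text{work}\le C\,w(S)\big(J+\ln^2(2\kappa)\big).
$$

**Remark 3.** *The only shared parameters are the stage timetable and $\sigma_0$. Assumption 2 at $p^0$ and the Cauchy–Schwarz inequality give $\sum_ar_a^2/\chi_a\le\sum_a\chi_a\|R_a(p^0)\|^2$. Hence, unless $p^0=v^*$, a valid choice is*

$$
\sigma_0^2=\sum_a\chi_a\|R_a(p^0)\|^2. \tag{4}
$$

*Overestimating $\sigma_0$ adds stages, but the work bound in Theorem 1 depends only on the final threshold.*

## IV. Lower Bound and Comparison

### A. Comparison with an Informed Aggregator

Consider a graph of disjoint edges. For each edge $e$, prescribe $\kappa_e=L_e/\mu_e\ge4$, a cost $c_e\ge1$ and a bound $\bar r_e>0$. Let $\mathcal F$ be the class of problems, in any dimension, in which both endpoints of $e$ have $\mu_e$-strongly convex, $L_e$-smooth objectives, cost $c_e$, and displacement at most $\bar r_e$ from $p^0=0$. We take $\Theta_e$ and $\chi_e=2\sqrt{\kappa_e}$ from Lemma 1, and write $w_e=c_e\chi_e$ and $\bar\rho_e=\bar r_e/(\sigma\chi_e\sqrt{c_e})$.

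An *oracle method* knows all the prescribed data and may compute centrally without restriction. At cost $c_e$ it can query an endpoint of $e$ at any point. It receives the value, the gradient, and the proximal point for a scalar penalty of its choice.

**Theorem 2.** *Let $\sigma,A>0$. Suppose that a deterministic oracle method uses work at most $W$ and achieves $\mathcal E\le A\sigma^2\sum_ew_e$ on every problem in $\mathcal F$. Then*

$$
W\ge\frac18\sum_ew_e\ln\frac{\bar\rho_e}{3\sqrt A}.
$$

On $\mathcal F$, Theorem 1 attains this accuracy at $\sigma=\sigma_J$ with a universal $A$, and the initial solves add at most $2\sum_ec_e$ to the work. Once $\ln\bar\rho_e\ge C\ln^2(2\max_f\kappa_f)$ for all $e$, the two work bounds agree up to a universal factor. This holds for every profile of costs, condition numbers and displacement bounds. In this regime, neither a computing aggregator nor advance knowledge of the affected agents improves the worst-case order of the work.

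### B. Comparison with Local Algorithms for Sparse Solutions

Consider

$$
\min_{z\in\mathbb R^n}\ \sum_if_i(z_i)+\sum_jg_j(z_{I_j}), \tag{5}
$$

where each variable occurs in at least one and at most $d_{\max}$ of the index sets $I_j$.

**Assumption 4.** *There are $L_{ji}>0$ and $\kappa\ge1$ such that, with $L_i=\sum_{j:\,i\in I_j}L_{ji}$:*

(a) *each $g_j$ is finite and convex, $\frac12\sum_{i\in I_j}L_{ji}z_i^2-g_j$ is convex, and $\nabla g_j(0)=0$;*

(b) *each $f_i$ is closed, proper and $(L_i/\kappa)$-strongly convex.*

The condition $\nabla g_j(0)=0$ is arranged by moving linear terms into the $f_i$. We assume that the *seeds* $\{i:0\notin\partial f_i(0)\}$ are listed. We also assume access to the incidence lists and to partial sums of the $L_{ji}$ along them. A proximal step costs $1$ on $f_i$ and $|I_j|$ on $g_j$, where diagonal penalties are allowed.

For the minimiser $z^*$, let $\mathrm{vol}$ be the sum of $|I_j|$ over the sets $I_j$ that meet its support. Put $|z|_L^2=\sum_iL_iz_i^2$ and $H=1+\lceil\log_2d_{\max}\rceil$.

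**Theorem 3.** *Let Assumption 4 hold, with $z^*\ne0$ and $0<\varepsilon\le1/2$. Applied to a local consensus formulation of (5), Algorithms 1 and 2 reach $|\hat z-z^*|_L\le\varepsilon|z^*|_L$ with work, including initialisation, of*

$$
O\Big(\mathrm{vol}\,\sqrt\kappa\,H^3\big(\ln(\mathrm{vol}/\varepsilon)+\ln^2(2\kappa H)\big)\Big).
$$

In particular, high-degree variables adjacent to the support affect the bound only through $H$.

Regularised PageRank, with teleportation parameter $\alpha$, regularisation $\lambda$, degrees $d_i$ and seed distribution $\pi$, is the case

$$
f_i=\alpha\big(\tfrac12d_iz_i^2-\pi_iz_i+\lambda d_i|z_i|\big),\qquad g_{\{i,i'\}}=\tfrac{1-\alpha}4(z_i-z_{i'})^2.
$$

Here $\kappa=1/\alpha$, and $\mathrm{vol}\le2/\lambda$ by [12]. Theorem 3 thus recovers, up to logarithms, the work $1/(\lambda\sqrt\alpha)$ asked for in [13] and addressed in [16]. It applies equally to signed couplings, nonquadratic couplings and elastic-net regression with a sparse design, where the M-matrix property is absent.

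## V. Conclusion

Under a growth condition and bounded delays, agents that time their own updates can solve a local consensus problem at the accelerated rate, with work governed by how far the solution moves. A computation-free server suffices. The leading term of the work matches a deterministic lower bound that holds even when the affected agents are known.

The constants are large and have not been optimised, and we make no claim about practical running times. It remains open (i) whether the additive $\ln^2\kappa$ term is necessary, and (ii) whether the same bound is possible without knowledge of the growth constants and delay bounds.

## Appendix: Convergence and Complexity Analysis

### A. Proofs of Lemma 1 and Theorem 1

**Part 0: identity (2) and Lemma 1.** Since $\Pi b(v^*)=\Pi(x^*-y^*)=v^*$, we have $\Pi(b(v)-b(v^*))=v-v^*-R(v)$. Using $v=x+y$ and $b(v)=x-y$,

$$
4\langle x-x^*,y-y^*\rangle=\|v-v^*\|^2-\|b(v)-b(v^*)\|^2=2Q(v)-\|R(v)\|^2.
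$$

The left side is nonnegative because $y_a\in\partial\phi_a(x_a)$. This proves (2).

For an edge $e=\{i,j\}$, put $\pi_e=x_{i,e}-x_{j,e}$ and $\omega_e=y_{i,e}+y_{j,e}$. The two blocks of $R$ on $e$ are $\omega_e\pm\pi_e$, so

$$
\tfrac12\|R(v)\|^2=\sum_e\big(\|\pi_e\|^2+\|\omega_e\|^2\big). \tag{6}
$$

In the setting of Lemma 1, take $i\in U$ and $j\in V$. Let $X_e=x_{i,e}-x^*_{i,e}$, $Y_e=y_{j,e}-y^*_{j,e}$ and $\kappa_e=L_e/\mu_e$. Strong monotonicity on $U$, and cocoercivity of the gradients on $V$ in the norm weighted by the $L_e$, give

$$
\langle x-x^*,y-y^*\rangle\ge\sum_e\Big(\mu_e|X_e|^2+\frac{|\Theta_eY_e|^2}{L_e}\Big)=\sum_e\frac{\|X_e\|^2+\|Y_e\|^2}{\sqrt{\kappa_e}}.
$$

The two blocks of $v-v^*$ on $e$ are $X_e-Y_e+\omega_e$ and $X_e+Y_e-\pi_e$. Their squared norms sum to at most $4(\|X_e\|^2+\|Y_e\|^2)+2(\|\pi_e\|^2+\|\omega_e\|^2)$. Dividing by $2\sqrt{\kappa_e}$, summing, and using (2) and (6) proves Lemma 1. ∎

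**Part 1: an energy inequality for one stage.** Fix a stage $s$ with centres $p$. Write $R^k=R(v^k)$, $Q^k=Q(v^k)$ and $\Psi(u)=\sum_a\Psi_a(u_a)$, and define

$$
G_s=\sum_a\frac{\|v_a^*-p_a\|^2}{n_a}+\sigma_s\sum_{a\text{ dormant}}\sqrt{c_a}\,\|v_a^*-p_a\|.
$$

We claim that

$$
\Psi(u^n)+\gamma\sum_{k<n}Q^k\le2KG_s\qquad(0\le n\le K). \tag{7}
$$

Fix an agent and drop its index. The function $\eta$ is continuous and nondecreasing. The Hessian of the agent's potential has radial eigenvalue $\eta(\|u\|)$, and its other eigenvalues equal the mean of $\eta$ on $[0,\|u\|]$. Together with the definition of $\eta$, this gives

$$
0\preceq\nabla^2\Psi(u)\preceq\eta(\|u\|)I\preceq I/T,\qquad \eta(t+t')\le\exp(t'/\delta)\,\eta(t)\quad(t,t'\ge0). \tag{8}
$$

Let $D(u',u)=\Psi(u')-\Psi(u)-\langle\nabla\Psi(u),u'-u\rangle\ge0$.

Let $k_1<k_2<\cdots$ be the agent's calls and $k'_\nu$ the cycles at which the replies take effect, with $k_0=k_0'=0$. Since $T\ge\tau$, we have $k_\nu\le k'_\nu<k_\nu+T\le k_{\nu+1}$.

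Take $\nu$ with $k'_\nu<n$. Put $\hat u=u^{k_\nu}$, $\hat\eta=\eta(\|\hat u\|)$ and $m=\min\{k'_{\nu+1},n\}$, where $m=n$ if there is no further call. The standing input on $[k'_\nu,m)$ is $p+\nabla\Psi(\hat u)$, so

$$
\Psi(u^m)-\Psi(u^{k'_\nu})+\gamma\sum_{k'_\nu\le k<m}\langle R^k,v^k-p\rangle
=D(u^m,\hat u)-D(u^{k'_\nu},\hat u)\le D(u^m,\hat u). \tag{9}
$$

Let $l$ be the largest index in $[k_\nu,m]$ such that (3), with $\hat k=k_\nu$, fails at every $d\in(k_\nu,l]$. Then

$$
\|u^l-\hat u\|<\delta,\qquad(l-k_\nu)\hat\eta<1,\qquad m-l\le2T.
$$

To see the last inequality, suppose $l<m$. The agent is then due at $l+1$. By cycle $l+T$, either the stage has ended or the agent has been called, and a reply takes fewer than $T$ further cycles.

Put $P_\nu=\gamma^2\sum_{k_\nu\le k<m}\|R^k\|^2$. There are two cases.

- If $\|u^m-u^l\|\le\delta$, then by (8) the Hessian is at most $\exp(2)\hat\eta$ on the segment from $\hat u$ to $u^m$. This case includes every active agent. Since $\hat\eta(m-k_\nu)\le3$, the Cauchy–Schwarz inequality gives
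$$
D(u^m,\hat u)\le\tfrac12\exp(2)\,\hat\eta\,(m-k_\nu)P_\nu\le12P_\nu.
$$
- Otherwise $\|u^m-\hat u\|\le2\|u^m-u^l\|$, and
$$
D(u^m,\hat u)\le\frac2T\|u^m-u^l\|^2\le4P_\nu.
$$

Each cycle lies in at most two of the windows $[k_\nu,m)$, because $k'_{\nu+1}<k_{\nu+2}$. Summing (9) over $\nu$ and over all agents, and using (2), gives

$$
\Psi(u^n)+\gamma\sum_{k<n}\langle R^k,v^k-p\rangle\le24\gamma^2\sum_{k<n}\|R^k\|^2\le\frac\gamma2\sum_{k<n}Q^k.
$$

As $u^n=-\gamma\sum_{k<n}R^k$, this rearranges to

$$
\Psi(u^n)+\frac\gamma2\sum_{k<n}Q^k\le\langle u^n,v^*-p\rangle. \tag{10}
$$

Finally, $\eta_a(t)=1/T_a$ for $t\ge h_a$, so $\Psi_a(u)\ge(\|u\|-h_a)_+^2/(2T_a)$. For any $\xi$, Young's inequality then gives

$$
\langle u,\xi\rangle\le h_a\|\xi\|+(\|u\|-h_a)_+\|\xi\|\le h_a\|\xi\|+T_a\|\xi\|^2+\tfrac12\Psi_a(u).
$$

The right side of (10) is therefore at most $KG_s+\frac12\Psi(u^n)$, which proves (7).

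Let $\zeta_a^s=\|\bar v_a-v_a^*\|$. Convexity, Assumption 2 and (7) yield

$$
\sum_a\frac{(\zeta_a^s)^2}{n_a}\le\frac1{8000K}\sum_{k<K}Q^k\le\frac{G_s}{40}. \tag{11}
$$

**Part 2: the work of dormant agents.** Consider a call $k_{\nu+1}$ of a dormant agent $a$, with due time $d\le k_{\nu+1}<K$. We claim that

$$
\delta_a^2\le\sum_{k_\nu\le k<d}\Big(K\gamma^2\|R_a^k\|^2+15\,\Psi_a(u_a^k)\Big). \tag{12}
$$

If the first condition in (3) holds, this follows from the Cauchy–Schwarz inequality.

Otherwise $(d-k_\nu)\hat\eta\ge1$, where $\hat\eta=\eta_a(\hat t)$ and $\hat t=\|u_a^{k_\nu}\|$. Hence $\hat\eta>1/K$, which forces $\hat t>2\delta_a$. For $k_\nu\le k<d$ we have $\|u_a^k\|\ge\hat t-\delta_a$, so by (8)

$$
\Psi_a(u_a^k)\ge\int_{\hat t-2\delta_a}^{\hat t-\delta_a}(\hat t-\delta_a-t)\,\eta_a(t)\,dt\ge\frac{\hat\eta\,\delta_a^2}{2\exp(2)}\ge\frac{\hat\eta\,\delta_a^2}{15}.
$$

Summing over $k$ proves (12).

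For each agent, the intervals $[k_\nu,d)$ are disjoint. Also $\delta_a^2\ge c_a\sigma_s^2K^2/\Lambda^2$, where $\Lambda=\max_a\Lambda_a$. By (2) and (7), the right sides of (12) sum over all calls to at most $(4\gamma+30)K^2G_s$. The total cost of the calls of dormant agents in stage $s$ is thus at most

$$
31\Lambda^2\,\Gamma_s,\qquad\text{where }\Gamma_s:=G_s/\sigma_s^2. \tag{13}
$$

**Part 3: summation over the stages.** Define

$$
\tilde N_s=\sum_a\min\Big\{c_an_a,\frac{\sqrt{c_a}\,r_a}{\sigma_s}\Big\},\qquad
M_s=\sum_{a:\ r_a\le2\beta_a^s}\frac{\sqrt{c_a}\,r_a}{\sigma_s}.
$$

Then $\tilde N_s$ is nondecreasing in $s$, and $\tilde N_s\le16000N(\sigma_s)$.

An agent that is active in stage $s+1$ contributes $(\zeta_a^s)^2/n_a$ to $G_{s+1}$. An agent that stays dormant has centre $p_a^0$ and contributes $(r_a^2+\beta_a^sr_a/2)/n_a$. It also satisfies $r_a\le\beta_a^s+\zeta_a^s$, by Step 5. For such an agent:

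- if $r_a>2\beta_a^s$, then $r_a<2\zeta_a^s$, and its contribution is at most $5(\zeta_a^s)^2/n_a$;
- if $r_a\le2\beta_a^s$, its contribution is at most $\frac52\sigma_s\sqrt{c_a}\,r_a$.

With (11) and $\sigma_{s+1}=\sigma_s/2$, we obtain

$$
\Gamma_{s+1}\le\tfrac12\Gamma_s+10M_s. \tag{14}
$$

The term of agent $a$ in $M_s$ doubles from one stage to the next, and it disappears once it would exceed $2c_an_a$. Its sum over $s<J$ is at most twice its largest value, so $\sum_{s<J}M_s\le4\tilde N_J$. This is why the cost of discovering an agent is paid only once.

The hypothesis on $\sigma_0$ gives $r_a\le\beta_a^0$, and hence $\Gamma_0\le2\tilde N_0$. Summing (14) now yields, for every $J\ge0$,

$$
\sum_{s=0}^J\Gamma_s\le84\tilde N_J. \tag{15}
$$

**Part 4: the work of active agents.** Let $a$ be active in stage $s$, having been activated at the end of stage $t<s$. Then $r_a+\zeta_a^t>\beta_a^t$.

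If $r_a\ge\beta_a^t/2$, then $r_a\ge\beta_a^s$, and $a$ contributes exactly $c_an_a$ to $\tilde N_s$. Otherwise $\zeta_a^t>\beta_a^t/2$, so that $c_an_a\le4(\zeta_a^t)^2/(n_a\sigma_t^2)$. By (11) and (15),

$$
\sum_{a\text{ active in stage }s}c_an_a\le\tilde N_s+\frac1{10}\sum_{t<s}\Gamma_t\le10\tilde N_s. \tag{16}
$$

**Part 5: conclusion.** An active agent solves at most $n_a+1\le2n_a$ times per stage, including Step 6. A dormant agent that is not called has $\bar v_a=p_a^0$, so its centre and message are unchanged. Step 6 therefore at most doubles the cost (13). By (15) and (16), the work in $J$ stages is at most

$$
20\sum_{s<J}\tilde N_s+62\cdot84\,\Lambda^2\tilde N_J.
$$

For $\rho\ge0$ we have $\sum_{j\ge0}\min\{1,2^{-j}\rho\}\le4\log_2(1+\rho)$. Indeed, the sum is $2\rho$ for $\rho\le1$ and at most $3+\log_2\rho$ otherwise. Hence $\sum_{s<J}N(\sigma_s)\le4B(\sigma_J)$. Since $\Lambda\le C\ln(2\max_a\chi_a)$, this proves 2).

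Nonexpansiveness of the local solves gives $\mathcal E(\hat x)\le16000\,G_J$, so (15) proves 1). Each stage and its pause last $K+2\max_a\tau_a$ cycles, which proves 3). ∎

### B. Proof of Theorem 2

**Part 1: a hard edge.** Fix an edge and drop its index. Let $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and choose an even $m>W$ with $q^{2(m-W)}\le1/2$. For orthonormal $o_1,\dots,o_m\in\mathbb R^{2m+1}$, put $\xi_l=o_l^{\mathsf T}x$, and let $\xi_0=\alpha>0$ be a constant. Define

$$
\ell_l=(\xi_l-\xi_{l+1})^2\quad(0\le l<m),\qquad\ell_m=(1-q)\xi_m^2,
$$

$$
\phi_i=\frac\mu2|x|^2+\frac{L-\mu}4\sum_{l\text{ even}}\ell_l,\qquad
\phi_j=\frac\mu2|x|^2+\frac{L-\mu}4\sum_{l\text{ odd}}\ell_l.
$$

The terms within each sum involve disjoint coordinates, so both functions are $\mu$-strongly convex and $L$-smooth. Since $q+1/q=2(\kappa+1)/(\kappa-1)$, substitution shows that $\phi_i+\phi_j$ is minimised at $x^*=\alpha\sum_{l=1}^mq^lo_l$.

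The function $\phi_j$ is a homogeneous quadratic and $(1-q)^2\le4/\kappa$. Its Euclidean gradient therefore satisfies

$$
|\nabla\phi_j(x^*)|^2\le2L\phi_j(x^*)\le3\mu L|x^*|^2.
$$

Both displacements are thus at most $(1+\sqrt3)\|x^*\|$, where $\|x^*\|$ is the norm of a single copy. Choosing $\alpha$ so that $\|x^*\|=\bar r/3$ places the problem in $\mathcal F$.

**Part 2: a resisting oracle.** When the $l$th query on this edge is made, choose $o_l$ orthogonal to the first $l$ query points and to $o_1,\dots,o_{l-1}$. All later directions will also be orthogonal to these points. By the block structure of $\phi_i$ and $\phi_j$, the answer depends only on $o_1,\dots,o_l$.

Suppose the method stops after $t\le W$ queries on this edge. Choose the remaining directions orthogonal to all query points and to both output copies, which the dimension permits. Each output copy then satisfies

$$
\|\hat x-x^*\|^2\ge\frac{q^{2t}-q^{2m}}{1-q^{2m}}\|x^*\|^2\ge\frac{q^{2t}\,\bar r^2}{18}.
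$$

**Part 3: summation over the edges.** Apply this construction on all edges simultaneously. Then $\sum_ec_et_e\le W$ and

$$
\mathcal E\ge\frac{\sigma^2}9\sum_ew_e\,\bar\rho_e^{\,2}\,q_e^{2t_e}.
$$

Since $\kappa_e\ge4$, we have $\ln(1/q_e)\le2/(\sqrt{\kappa_e}-1)\le8/\chi_e$. With $w=\sum_ew_e$, Jensen's inequality gives

$$
\ln(9A)\ge\frac2w\Big(\sum_ew_e\ln\bar\rho_e-8W\Big),
$$

which is the claim. ∎

### C. Proof of Theorem 3

**Part 1: the network.** Give each $g_j$ to one agent. For each variable $i$, build a balanced tree whose leaves are the agents $j$ with $i\in I_j$. Its root holds $f_i$ and has one child. Every other internal vertex has two children, and its objective is the indicator that its three scalar copies agree. A path from the root to a leaf has at most $H$ edges.

Let $c_a$ be the degree of $a$. For an edge $e$ in the tree of $i$, let $\Theta_e=\kappa^{-1/2}\sum_jL_{ji}$, summed over the leaves below $e$. Write $e\preceq f$ if $e$ equals $f$ or lies below it. Then

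$$
\sum_{e\preceq f}\Theta_e\le H\Theta_f. \tag{17}
$$

A saddle point is obtained by setting all copies in the tree of $i$ to $z_i^*$, and setting $\Theta_ey^*_{a,e}=\pm\sum_{j\text{ below }e}\partial_ig_j(z^*)$. The plus sign applies at the lower endpoint of $e$.

Take $p^0=0$. A displaced agent is either a leaf whose set $I_j$ meets the support of $z^*$, or lies on a path from such a leaf to a root. The displaced agents therefore have total cost at most $4H\,\mathrm{vol}$.

All initial messages vanish except those of the roots of seeds. By optimality of $z^*$, each seed belongs to some $I_j$ that meets the support. Initialisation thus costs at most $\mathrm{vol}$.

**Part 2: the growth condition.** Given $v$, put $X_{a,e}=x_{a,e}-x^*_{a,e}$ and $Y_{a,e}=\Theta_e(y_{a,e}-y^*_{a,e})$. In the tree of $i$, let $X_i,\Theta_i$ denote the values at the root and $Y_{ji},\Theta_{ji}$ those at leaf $j$. At each other vertex the three $X$ agree and the three $Y$ sum to zero. With $\pi_f,\omega_f$ as in (6), it follows that

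$$
|X_{a,e}|\le|X_i|+\sum_{f\succeq e}|\pi_f|,\qquad
|Y_{a,e}|\le\sum_{j\text{ below }e}|Y_{ji}|+\sum_{f\preceq e}\Theta_f|\omega_f|.
$$

The Cauchy–Schwarz inequality and (17) give

$$
\Theta_eX_{a,e}^2\le2\Theta_eX_i^2+2H\Theta_e\sum_{f\succeq e}\pi_f^2,\qquad
\frac{Y_{a,e}^2}{\Theta_e}\le2\sum_{j\text{ below }e}\frac{Y_{ji}^2}{\Theta_{ji}}+2H\sum_{f\preceq e}\Theta_f\omega_f^2.
$$

Sum these over both endpoints of every edge. Use (17) for the first bound. For the second, note that each leaf or edge lies at or below at most $H$ edges. With (6), we obtain

$$
\|v-v^*\|^2\le8H\Big(\sum_i\Theta_iX_i^2+\sum_{j,i}\frac{Y_{ji}^2}{\Theta_{ji}}\Big)+4H^2\|R(v)\|^2.
$$

Strong convexity at the roots and cocoercivity at the leaves bound the bracket by $\sqrt\kappa\,\langle x-x^*,y-y^*\rangle$. By (2), Assumption 2 holds with $\chi_a=\chi:=8H^2\sqrt\kappa$. Hence $\sum_{a:\,r_a>0}w_a\le32H^3\sqrt\kappa\,\mathrm{vol}$.

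**Part 3: the number of stages.** Let $g=\sum_jg_j$. It is $1$-smooth for $|\cdot|_L$ and $\nabla g(0)=0$, so $\sum_i(\partial_ig(z^*))^2/L_i\le|z^*|_L^2$.

At root $i$ we have $v_i^*=z_i^*-\partial_ig(z^*)/\Theta_i$ and $\Theta_i=L_i/\sqrt\kappa$. Nonexpansiveness gives $|x_i(0)|\le2|z_i^*|+|\partial_ig(z^*)|/\Theta_i$. Therefore

$$
\|R(0)\|^2=4\sum_i\Theta_ix_i(0)^2\le40\sqrt\kappa\,|z^*|_L^2.
$$

Choose $\sigma_0$ by (4), and read $\hat z$ from the roots. Theorem 1 gives

$$
|\hat z-z^*|_L^2\le\sqrt\kappa\,\chi\,\mathcal E(\hat x)\le C\,4^{-J}H^7\kappa^{5/2}\,\mathrm{vol}\,|z^*|_L^2.
$$

Thus $J=O(\ln(2\kappa H\,\mathrm{vol}/\varepsilon))$ stages suffice. The work bound of Theorem 1, with $\rho_a(\sigma_J)\le2^J$, completes the proof. ∎
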